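# APPROXIMATE REPAIR CERTIFICATES FOR SHARED AGENT MEMORY: THE EXACT EXPONENT FOR MONOTONE TASKS WITH LARGE FIXED CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory repair is certified by failed replays that exclude smaller repairs. For a task that retrieves at most $m$ records, WitRepair excludes all repairs of size at most $k$ with at most $\binom{m+k}{k}$ replays, which is $\Theta(k^m)$ for fixed $m$. We ask how much is saved by certifying only an $\alpha$-approximation, assuming deterministic replay, deletion-stable rankings, and monotone outcomes. For one task, every fixed $\alpha>1$ reduces the count to $O(k)$. For a store shared by arbitrarily many tasks, we prove that the worst-case count is

$$k^{\,1+(m-1)/\lfloor\alpha\rfloor+o(1)}\qquad(k\to\infty)$$

for every fixed $\alpha\ge1$ and every fixed $m\ge m_0(\alpha)$. In this range the exponent changes only at integer ratios, and no ratio below two improves on the exponent $m$ of exact certification. Equivalently, we determine the exponent in the Erdős–Hajnal–Tuza local covering problem for hypergraphs of large fixed rank and growing cover size.

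## 1 INTRODUCTION

An agent's memory store usually serves many tasks, so a group of bad records can cause many incidents. An operator who deletes records to resolve them would like evidence that the deletion was not much larger than necessary. That evidence consists of failed executions, and an auditor must replay each one.

WitRepair (Anonymous, 2027) quantifies this evidence for one incident and exact minimality. With at most $T$ reads of width $q$, deletions of size at most $k$ fall into at most $\binom{qT+k}{k}$ trace classes. If labels are arbitrary, any unobserved class might succeed, so every class needs a replay. Two relaxations suggest themselves. One can assume that further deletion never breaks a successful task, and one can accept a repair within a factor $\alpha$ of the minimum. *How short do certificates become when both relaxations are granted?*

We answer this question through three results, writing $m=qT$. First, certification for a shared store is equivalent to a covering problem of Erdős, Hajnal, and Tuza (1991). Its exact case has the same value, $\binom{m+k}{k}$, as the WitRepair bound. Second, for fixed $\alpha$ and fixed $m\ge m_0(\alpha)$, the optimal exponent of $k$ is $1+(m-1)/\lfloor\alpha\rfloor$. For large fixed $m$, certifying a ratio of $1.99$ can therefore take $k^{m-o(1)}$ replays, while a ratio of $2$ takes at most $k^{(m+1)/2+o(1)}$. Third, a single monotone task needs only $O(k)$ replays for fixed $m$ and $\alpha>1$. The larger cost comes from sharing the store.

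The main contribution is the lower bound in the second result. The matching upper bound follows a sampling argument of Bucić, Korándi, and Sudakov (2021). We know of no earlier lower bound of the form $k^{1+c}$, with constant $c>0$, for any fixed $m$ and $\alpha>1$.

## 2 PROBLEM FORMULATION

**Shared stores.** A *system* consists of a finite store $M$, an actionable set $A\subseteq M$, and finitely many tasks. Each task $x$ follows the WitRepair execution model. It is deterministic, does not write to memory, and makes at most $T$ reads. A read returns the first $q$ surviving records of a ranking determined by the execution so far. Deletion acts only through these returned lists. We assume $|M\setminus A|\ge q$, so reads are always full.

Let $\Phi_x(R)\in\{0,1\}$ indicate success after deleting $R\subseteq A$. Every task is *monotone* and repairable:

$$R\subseteq R'\ \Longrightarrow\ \Phi_x(R)\le\Phi_x(R'),\qquad \Phi_x(A)=1. \tag{1}$$

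A *repair* makes every task succeed, and $\mathrm{OPT}$ is the minimum size of a repair.

**Approximate certificates.** A *replay* records one task, one deletion set, the resulting trace, and its label. A set of replays is a *$k$-certificate* if $\mathrm{OPT}>k$ in every system that reproduces them and has the same store, actionable set, and task names. Every cited execution counts, including an original incident.

Define $\mathrm{Cert}_{q,T}(k,\alpha)$ as the least $N$ such that every system with $\mathrm{OPT}>\alpha k$ has a $k$-certificate of at most $N$ replays. In such a system, evidence that some repair is within a factor $\alpha$ of the minimum must establish $\mathrm{OPT}>k$. Lower bounds on $\mathrm{Cert}$ thus apply to every search policy that produces such evidence.

**Hypergraph covers.** A *cover* of a hypergraph $H$ is a vertex set meeting every edge, and $\operatorname{cov}(H)$ is its minimum size. Hypergraphs are finite and have nonempty edges. Let $N_m(k,\alpha)$ be the least $N$ with the following property: if the edges of $H$ have size at most $m$ and $\operatorname{cov}(H)>\alpha k$, then some subfamily of at most $N$ edges has cover number greater than $k$.

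## 3 CERTIFICATES AND NEAR-REPAIRS

### 3.1 FAILED TRACES AS COVERING CONSTRAINTS

Suppose a task fails under $R_0$, and let $S$ be the set of records it retrieved. If $R$ avoids $S$, then $R\cup R_0$ reproduces the trace and fails. By monotonicity, $R$ fails as well. Each failed replay therefore supplies a set of at most $m$ records that every repair must meet.

### 3.2 NEAR-REPAIRS

A hard system has many deletion sets $K_\omega$ of size slightly below $k$, such that each constraint is violated by only a $\delta$ fraction of them. Given far fewer than $k/\delta$ constraints, a random $K_\omega$ violates few of them. One extra deletion per violation then satisfies them all within budget $k$.

We need $\delta$ close to $k^{-(m-1)/s}$, where $s=\lfloor\alpha\rfloor$. The difficulty is to keep the true optimum above $\alpha k$. For an arbitrary set $X$ of that size, we must find $m$ records outside $X$ that meet all but a $\delta$ fraction of the sets $K_\omega$.

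### 3.3 SELECTORS AND MASKED KEYS

In our construction, $\omega$ is a string of about $\frac{m-1}{s}\log_2k$ bits. A record has a short *base point* and a *key* of about $\log_2k$ bits.

The base points form gadgets that we call selectors. A constant number of undeleted base points can restrict a short sketch of $\omega$ to at most $s$ values. The number $s$ appears because $X$ is too small to contain $s+1$ nearly disjoint sets of size about $k$.

The keys then certify the rest of $\omega$. One key holds a random mask. The other $m-1$ keys together hold masked copies of $s$ candidate strings. A record belongs to $K_\omega$ whenever its key is unusually correlated with $\omega$. This event is rare, so it barely enlarges $K_\omega$. However, a string that shares a candidate's sketch and is far from that candidate must be unusually correlated with one of the chosen keys.

## 4 THEORY

This section states the results. Appendix A contains the formal construction and all proofs.

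**Proposition 1 (Certificates are small subhypergraphs).** *For all integers $q,T,k\ge1$ and real $\alpha\ge1$, we have $\mathrm{Cert}_{q,T}(k,\alpha)=N_{qT}(k,\alpha)$.*

At $\alpha=1$ this value is $\binom{qT+k}{k}$, by the theorem of Bollobás (1965) and the example of a complete hypergraph.

**Theorem 1 (Certificate exponent for shared stores).** *For every real $\alpha\ge1$ there is an integer $m_0(\alpha)$ such that, for all fixed $q,T$ with $m=qT\ge m_0(\alpha)$,*

$$\mathrm{Cert}_{q,T}(k,\alpha)=k^{\,1+(m-1)/\lfloor\alpha\rfloor+o(1)}\qquad(k\to\infty). \tag{2}$$

*The upper bound holds for every fixed $m\ge1$. The lower bound holds for systems with $O(k)$ actionable records whose rankings do not depend on earlier reads.*

For $1\le\alpha<2$, the exponent is $m$. Some restriction on $m$ is necessary: if $m\le\alpha$, a hypergraph with cover number above $\alpha k$ has $k+1$ disjoint edges.

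Following Bucić et al. (2021), let $h_m(N,k)$ be the largest cover number of an $m$-uniform hypergraph in which every subfamily of at most $N$ edges has a cover of size at most $k$.

**Corollary 1 (Plateaus in the local covering problem).** *Fix an integer $s\ge1$, a real $0<\varepsilon<1$, and an integer $m\ge m_0(s+1-\varepsilon)$. If*

$$1+\frac{m-1}{s+1}<\theta<1+\frac{m-1}{s},$$

*then $(s+1-\varepsilon)k<h_m(\lfloor k^\theta\rfloor,k)\le(s+1)k$ for all sufficiently large $k$.*

**Theorem 2 (Linear certificates for one task).** *Let $\alpha>1$, $m=qT$, and $\chi=(\alpha/(\alpha-1))^m$. For every $k\ge1$, a system with one task and $\mathrm{OPT}>\alpha k$ has a $k$-certificate with $O(k\chi\ln(2m\chi))$ replays. The implied constant is absolute.*

## 5 RELATED WORK

**Memory repair.** The execution model, trace guards, and exact class bounds are due to Anonymous (2027). That paper also notes that monotone oracles yield hitting constraints, but does not bound their number. Zhao et al. (2026) repair artifacts derived from invalidated memories. Li et al. (2026) recover small inclusion-minimal repairs by counterfactual replay.

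**Local and global covers.** Erdős, Hajnal, and Tuza (1991) introduced the function $h_m$, and early work concentrated on fixed cover size and large rank. Bucić et al. (2021) gave general estimates, with emphasis on the case where cover size equals rank. Their upper-bound method passes to a critical subhypergraph and repeatedly covers most remaining edges. Appendix A.2 applies that method, and Theorem 1 shows that it gives the correct exponent for large fixed rank. Complete hypergraphs cannot show this: for fixed $m$ and $\alpha>1$, a random sample of $O(k)$ of their edges already has cover number above $k$.

**Sparsifying hitting-set instances.** Dell and van Melkebeek (2014) proved that exact kernels of size $O(k^{m-\varepsilon})$ would imply $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Fomin et al. (2023) obtain smaller instances through approximation and repeated oracle calls, and relate the graph case to Ruzsa–Szemerédi graphs. Our lower bound is unconditional and allows approximation. It concerns retaining a subfamily of the original constraints, and does not cover arbitrary encodings.

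**Techniques.** Our selector combines concentration of measure, as in Bollobás and Erdős (1976), with periodic layers along nearly orthogonal directions, as in Fischer et al. (2002). Using equal norms to turn an inner product into a distance goes back to Behrend (1946). Applying an expensive inner gadget only to short labels follows proof composition (Arora & Safra, 1998). Theorem 2 uses the sample-compression count of Littlestone and Warmuth (1986).

## 6 CONCLUSION

With monotone outcomes and fixed context size, any fixed approximation slack gives one task a linear-size certificate. For a shared store with $m\ge m_0(\alpha)$, the exponent is $1+(m-1)/\lfloor\alpha\rfloor$, so a ratio below two saves at most a factor $k^{o(1)}$ in the worst case.

These are asymptotic statements about certificate size. The hard systems have polynomially many tasks, and our constant $m_0(\alpha)$ is large and unoptimized. The upper bound in Theorem 1 does not bound the cost of finding a certificate. We have not determined the exponent for $1<\alpha<m<m_0(\alpha)$.

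## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendix A proves them from Bollobás's theorem and standard concentration inequalities, which are stated where they are used.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## A PROOFS AND CONSTRUCTION DETAILS

### A.1 CERTIFICATES AND COVERS

We prove Proposition 1. Given a system, let $H$ consist of the sets of actionable records returned in failed traces, over all tasks and deletion sets.

Deleting records that a trace never returned leaves that trace unchanged, by induction over reads. The argument of Section 3.1 therefore shows that every repair meets every edge of $H$. In particular, edges are nonempty, since $A$ is a repair. Conversely, if $R$ fails a task, then $R$ avoids the edge produced by that failure. Hence $\mathrm{OPT}=\operatorname{cov}(H)$.

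The inference from a failed replay is valid in every system that reproduces it. One replay for each edge of a subfamily with cover number above $k$ is thus a $k$-certificate. This gives $\mathrm{Cert}_{q,T}\le N_m$.

For the reverse inequality, let $H$ have edges of size at most $qT$. Make its vertices the actionable records. Add $q$ neutral records and one instruction record, none of them actionable. For each edge $e$, create a task that distributes $e$ among $T$ reads, with at most $q$ vertices per read. Each ranking starts with its share of $e$, padded to length $q$ with neutral records. The instruction comes next, followed by all other records.

The task succeeds when some read returns the instruction, which happens exactly when $R\cap e\ne\varnothing$. Thus Eq. 1 holds and $\mathrm{OPT}=\operatorname{cov}(H)$.

Suppose a $k$-certificate mentions only the tasks in $F\subseteq H$. Changing all other tasks to succeed unconditionally preserves its replays and gives optimum $\operatorname{cov}(F)$. Therefore $\operatorname{cov}(F)>k$, and $\mathrm{Cert}_{q,T}\ge N_m$. □

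### A.2 THE UPPER BOUND

We use the following form of the theorem of Bollobás (1965): a hypergraph with edges of size at most $m$ and cover number above an integer $h$ has a subfamily of at most $\binom{m+h}{m}$ edges with cover number above $h$.

Let $s=\lfloor\alpha\rfloor$ and $\operatorname{cov}(H)>\alpha k$. Choose $H_0\subseteq H$ with $\operatorname{cov}(H_0)>sk$ and at most $E_0=\binom{m+sk}{m}$ edges. It spans at most $n_0=mE_0$ vertices. Set

$$\lambda=2k\ln(n_0+1),\qquad N=\left\lceil(\lambda^{s-1}E_0)^{1/s}\right\rceil .$$

Suppose every subfamily of at most $N$ edges has a cover of size at most $k$.

We claim that every nonempty $G\subseteq H_0$ has a set of at most $k$ vertices missing at most a $\lambda/N$ fraction of its edges. Otherwise, sample $N$ edges of $G$ independently. Each of the at most $(n_0+1)^k$ candidate sets covers the sample with probability at most $e^{-\lambda}$. A union bound gives a sample with no cover of size at most $k$, a contradiction.

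Apply the claim $s-1$ times, each time to the edges still uncovered. At most $(\lambda/N)^{s-1}E_0\le N$ edges remain, and $k$ more vertices cover them. This contradicts $\operatorname{cov}(H_0)>sk$. For fixed $m$ and $\alpha$, we conclude that

$$N_m(k,\alpha)\le N=O\!\left(k^{1+(m-1)/s}(\ln k)^{1-1/s}\right). \tag{3}$$

### A.3 SELECTORS

We use two standard concentration inequalities (see Boucheron et al., 2013). If $g$ is a standard Gaussian vector and $G$ is measurable, then

$$\Pr[g\in G]\cdot\Pr[\operatorname{dist}_2(g,G)\ge\rho]\le e^{-\rho^2/4}. \tag{4}$$

If $z$ is uniform on a product of $N$ finite sets, then for Hamming distance,

$$\Pr[z\in G]\cdot\Pr[\operatorname{dist}_H(z,G)\ge\rho]\le e^{-\rho^2/N}. \tag{5}$$

Both follow by applying the upper and lower tail bounds for Lipschitz functions to the distance from $G$. We also use Hoeffding's inequality: a sum of $N$ independent variables, each confined to an interval of length $a$, deviates from its mean by at least $\Delta$ with probability at most $2e^{-2\Delta^2/(Na^2)}$.

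**Lemma 1 (Selector).** *For every $\gamma\in(0,1)$ there is an integer $C$ with the following property. For every $b\ge2$, there are a finite set $V$, a probability measure $\mu$ of full support on $V$, and sets $V_\sigma\subseteq V$ indexed by $\sigma\in\{0,1\}^b$, such that:*

1. *$\ln|V|\le Cb\ln b$, and $\mu(V_\sigma)\le\gamma$ for every $\sigma$.*
2. *If $\mu(X)\le1/2$, there is a set $E\subseteq V\setminus X$ with $|E|\le C$ that meets $V_\sigma$ for all but at most $C$ labels $\sigma$.*

*Proof.* Set $\nu=\lceil13/\gamma\rceil$, and choose $\rho$ with $3(\nu+1)^2e^{-\rho^2/4}<1$. Let $D=C_1b$, where the integer $C_1\ge\nu^2$ is sufficiently large in terms of $\gamma$. There are unit vectors $a_\sigma\in\mathbb R^D$ satisfying

$$|\langle a_\sigma,a_{\sigma'}\rangle|\le\frac1{2\nu^2(\rho+1)^2}\qquad(\sigma\ne\sigma'). \tag{6}$$

Indeed, normalized random sign vectors work, by Hoeffding's inequality and a union bound over pairs.

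Let $V=D^{-1}\mathbb Z^D\cap[-D,D]^D$, so $\ln|V|=O_\gamma(b\ln b)$. Let $\pi$ map each point to a nearest point of $V$, and let $\mu$ be the law of $\pi(g)$ for a standard Gaussian $g$. Inside the box $[-D,D]^D$, rounding moves a point by at most $1/\nu$. By Chebyshev's inequality, $g$ leaves the box with probability at most $1/D\le1/\nu$. Define

$$V_\sigma=\{v\in V:\operatorname{dist}(\langle v,a_\sigma\rangle,\mathbb Z)\le2/\nu\}.$$

A standard normal variable reduced modulo one has density at most two. Hence $\mu(V_\sigma)\le12/\nu+1/\nu\le\gamma$.

Now suppose $\mu(X)\le1/2$. The points of the box that round outside $X$ have Gaussian measure at least $1/3$. Draw $g_0,\dots,g_\nu$ independently from $\mathcal N(0,I/2)$. Each difference $g_i-g_j$ is standard Gaussian. By Eq. 4 and the choice of $\rho$, we can fix an outcome for which every pair $i<j$ has a point $v_{ij}\in V\setminus X$ with

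$$v_{ij}=g_i-g_j+e_{ij},\qquad\|e_{ij}\|\le\rho+1.$$

Let $E$ consist of these points.

For each $\sigma$, two of the $\nu+1$ numbers $\langle g_i,a_\sigma\rangle$ lie within $1/\nu$ of each other modulo one. If $E$ misses $V_\sigma$, the corresponding pair has $|\langle e_{ij},a_\sigma\rangle|>1/\nu$. Suppose $\ell$ labels satisfy this inequality for the same pair. Summing their vectors with suitable signs and using Eq. 6 gives

$$\frac{\ell^2}{\nu^2}\le(\rho+1)^2\Big\|\sum\pm a_\sigma\Big\|^2\le(\rho+1)^2\ell+\frac{\ell^2}{2\nu^2}.$$

Thus $\ell\le2\nu^2(\rho+1)^2$. Summing over pairs bounds the number of missed labels in terms of $\gamma$ alone. □

### A.4 THE WEIGHTED CONSTRUCTION

**Constants.** Fix $\alpha\ge1$ and let $s=\lfloor\alpha\rfloor$. Choose $\varepsilon,\eta\in(0,1/2)$ small enough that

$$\beta:=\alpha(1+3\varepsilon),\qquad\beta':=\frac{\beta}{1-\eta}\le(1-\eta)^2(s+1). \tag{7}$$

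Let $r\ge2$ be a power of two with $s/(2r)\le\eta$. Set $W=8\beta'/\eta$ and $\gamma=\varepsilon/(3W)$, and take $C=C(\gamma)$ from Lemma 1. Define

$$m_0(\alpha)=sC^2+4C+1.$$

All these constants depend only on $\alpha$. Fix $m\ge m_0(\alpha)$. Asymptotic notation in Appendices A.4 and A.5 refers to an integer $d\to\infty$, with constants depending on $\alpha$ and $m$.

**Strings and keys.** Write $[a]=\{0,\dots,a-1\}$ and set

$$L=\lceil\ln d\rceil,\quad Q=\lfloor d^{1/20}\rfloor,\quad B=L^5,\quad p=sL^3,\quad t=(m-1)L^3.$$

Note that $st=(m-1)p$. Define

$$\Omega=[Q]^{t\times d},\qquad Z=[QB]^{p\times d},\qquad Y=[B]^{p\times d}.$$

Elements of $\Omega$ are *strings* and elements of $Z$ are *keys*. Subscripts on these arrays denote rows, and all inner products are over the reals. With $n=|Z|$,

$$\ln n\sim\frac{s}{20}\,d\ln^4d,\qquad|\Omega|=n^{(m-1)/s-o(1)}. \tag{8}$$

Let $\Delta=Q^2Bd^{2/3}$. A key $z$ is *typical for* $u\in[Q]^d$ if

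$$\left|\left\langle z_\ell-\tfrac{QB-1}{2}\mathbf 1,\ u\right\rangle\right|\le\Delta\qquad\text{for all }\ell\in[p].$$

By Hoeffding's inequality, a uniform key satisfies

$$\Pr[z\text{ is not typical for }u]\le2p\,e^{-2d^{1/3}}. \tag{9}$$

**Short labels.** A *piece* is a tuple $P\in[t]^L$ of row indices. Its label is $\varphi_P(\omega)=(\omega_i)_{i\in P}$.

For $y\in Y$, let $J(y)$ be the set of columns in which some entry equals $B-1$. The *$y$-sketch* of $u\in[Q]^d$ is

$$\operatorname{sk}_y(u)=\Big(u|_{J(y)},\ \langle\mathbf 1,u\rangle,\ \|u\|^2,\ (\langle y_\ell,u\rangle)_{\ell\in[p]}\Big). \tag{10}$$

Call $y$ *sparse* if $|J(y)|\le2pd/B$. For sparse $y$, put $\psi_y(\omega)=(\operatorname{sk}_y(\omega_i))_{i\in[t]}$. For other $y$, let $\psi_y$ be constant.

A piece label needs $O(dL^2)$ bits. A label $\psi_y(\omega)$ needs $O(t(pd/B+p)L)=O(dL^2)$ bits. For each $P$ and each $y$, encode the possible labels injectively in $\{0,1\}^b$, with a common $b=O(dL^2)$. Take $V,\mu,V_\sigma$ from Lemma 1 for this $b$. Let $\mathcal F$ be the set of affine maps $\mathbb F_2^b\to\mathbb F_2^{\log_2r}$.

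**Base points.** There are three families of weighted base points. Each base point *rejects* certain strings.

| Base point | Weight | Rejects $\omega$ when |
|---|---|---|
| $(P,v)\in[t]^L\times V$ | $W\mu(v)/t^L$ | $v\in V_{\varphi_P(\omega)}$ |
| $(y,v)\in Y\times V$ | $W\mu(v)/\lvert Y\rvert$ | $v\in V_{\psi_y(\omega)}$ |
| $(y,f)\in Y\times\mathcal F$ | $r/(\lvert Y\rvert\lvert\mathcal F\rvert)$ | $f(\psi_y(\omega))=0$ |

The families have total weights $W$, $W$, and $r$. The logarithm of the number of base points is $O(L\ln t+b\ln b+pd\ln B)=O(dL^3\ln L)=o(\ln n)$.

**Vertices.** The vertex set $\mathcal V$ consists of all pairs $(a,z)$ of a base point and a key. The weight $w(a,z)$ is the weight of $a$ divided by $n$. Define

$$K_\omega=\{(a,z):a\text{ rejects }\omega,\text{ or }z\text{ is not typical for some row of }\omega\}.$$

The base points that reject a given $\omega$ have total weight at most $2W\gamma+1$. By Eq. 9, the second condition adds weight $o(1)$, uniformly in $\omega$. For large $d$, therefore,

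$$|\mathcal V|=n^{1+o(1)},\qquad w(K_\omega)\le1+\varepsilon\quad\text{for every }\omega\in\Omega. \tag{11}$$

### A.5 AN EDGE OUTSIDE EVERY LIGHT DELETION

**Lemma 2.** *There is a constant $C_2$ such that the following holds for all large $d$. For every $X\subseteq\mathcal V$ with $w(X)\le\beta$, there is a nonempty set $e\subseteq\mathcal V\setminus X$ with $|e|\le m$ and*

$$|\{\omega\in\Omega:K_\omega\cap e=\varnothing\}|\le\exp(C_2dL^3). \tag{12}$$

*Proof.* Call a base point $a$ *live* if $(a,z)\notin X$ for at least an $\eta$ fraction of keys $z$, and *dead* otherwise. Dead points have total weight at most $\beta'$.

Each piece $P$ and each $y\in Y$ indexes a copy of $V$. Call the index *intact* if the dead points in its copy have $\mu$-measure at most $1/2$. In each of the two families, the fraction of indices that are not intact is at most $2\beta'/W=\eta/4$.

**Step 1: candidates for almost every row.** Let $I\subseteq[t]$ be the set of rows that occur in an intact piece. At least half the pieces are intact, so $(|I|/t)^L\ge1/2$. It follows that $t-|I|\le t/L$.

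For each $i\in I$, apply Lemma 1 to an intact piece containing $i$, taking its dead points as the excluded set. This gives a set $E_i$ of at most $C$ live base points and a set $\Gamma_i\subseteq[Q]^d$ of at most $C$ vectors, such that

$$\text{no point of }E_i\text{ rejects }\omega\ \Longrightarrow\ \omega_i\in\Gamma_i. \tag{13}$$

Put $\Gamma=\{0\}\cup\bigcup_{i\in I}\Gamma_i$. Let $\mathcal U$ be the set of $p\times d$ arrays whose rows lie in $\Gamma$. Then

$$|\mathcal U|\le(Ct+1)^p=\exp(O(L^4)). \tag{14}$$

Fix also one live base point $a_0$. All choices so far depend only on $X$.

**Step 2: short lists of sketches.** For each intact $y$, Lemma 1 gives a set $E(y)$ of at most $C$ live base points and a list $\Sigma(y)$ of at most $C$ values of $\psi_y$, such that

$$\text{no point of }E(y)\text{ rejects }\omega\ \Longrightarrow\ \psi_y(\omega)\in\Sigma(y). \tag{15}$$

While some live point $(y,f)$ has $f(\sigma)=0$ for a listed $\sigma$, add that point to $E(y)$ and remove $\sigma$ from the list. This preserves Eq. 15 and ends with $|E(y)|\le2C$. If $y$ is not intact, set $E(y)=\varnothing$. These choices depend only on $X$ and $y$.

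Call $y$ *prunable* if the fraction of $f\in\mathcal F$ for which $(y,f)$ is dead is less than $(1-\eta)(s+1)/r$. The average of this fraction over $y$ is at most $\beta'/r$. By Eq. 7 and Markov's inequality, at least an $\eta$ fraction of all $y$ are prunable.

Values of a uniform affine map are uniform and pairwise independent. The fraction of maps that vanish on at least one of $s+1$ distinct labels is therefore at least

$$\frac{s+1}{r}-\binom{s+1}{2}\frac1{r^2}\ge\frac{(1-\eta)(s+1)}{r}.$$

If $y$ is prunable, one of these maps gives a live point. Hence $|\Sigma(y)|\le s$ whenever $y$ is intact and prunable.

**Step 3: two masks.** Draw $\xi\in[Q]^{p\times d}$ and $y^1,y^2\in Y$ independently and uniformly. Set

$$z^j=Qy^j+\xi\qquad(j=1,2).$$

Each $z^j$ is uniform on $Z$ and independent of $y^{3-j}$. The same holds for $z^j\oplus U$, where $U\in\mathcal U$ is fixed and $\oplus$ is entrywise addition modulo $QB$. We claim that the following conditions hold together with positive probability.

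- **(a)** Both $y^1$ and $y^2$ are intact, and $y^1$ is prunable.
- **(b)** Both $y^1$ and $y^2$ are sparse.
- **(c)** For each $i\in I$, distinct vectors of $\Gamma_i$ have distinct $y^1$-sketches.
- **(d)** For each $j$ and $U\in\mathcal U$, the key $z^j\oplus U$ is typical for every $u\in\Gamma$.
- **(e)** For each $j$, each $U\in\mathcal U$, and each $a\in\{a_0\}\cup E(y^{3-j})\cup\bigcup_{i\in I}E_i$, there is a key $z$ within Hamming distance $d^{2/3}$ of $z^j\oplus U$ such that $(a,z)\notin X$.

Condition (a) has probability at least $\eta-2(\eta/4)=\eta/2$. Each other condition fails with probability $o(1)$, uniformly in $X$, as we now check.

For (b), $|J(y^j)|$ is binomial with mean at most $pd/B$. Hoeffding's inequality bounds each failure probability by $2\exp(-2dp^2/B^2)$.

For (c), two distinct vectors have equal inner products with the first row of $y^1$ with probability at most $1/B$. The total failure probability is at most $tC^2/B$.

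For (d), combine Eqs. 9 and 14 in a union bound.

For (e), fix $j$ and condition on $y^{3-j}$. This fixes the $O(t)$ base points in question, all of which are live, and leaves $z^j\oplus U$ uniform. By Eq. 5, each pair $(a,U)$ fails with probability at most $\eta^{-1}\exp(-d^{1/3}/p)$. Eq. 14 again permits a union bound.

Fix an outcome satisfying (a)–(e).

**Step 4: the base points of the edge.** Say that $\omega$ *matches at row* $i\in I$ if some $u\in\Gamma_i$ has both the same $y^1$-sketch and the same $y^2$-sketch as $\omega_i$. By (b), this property depends only on the pair $(\psi_{y^1}(\omega),\psi_{y^2}(\omega))$.

Begin with $E(y^1)\cup E(y^2)$. For each pair in $\Sigma(y^1)\times\Sigma(y^2)$ that arises from a string failing to match at some row, choose one such row $i$ and add $E_i$. Every string with this pair of labels has $\omega_i\notin\Gamma_i$, so $E_i$ rejects it by Eq. 13.

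We have chosen at most $4C+sC^2\le m-1$ base points. List them as $a_1,\dots,a_{m-1}$, using $a_0$ to fill unused positions. Any string rejected by none of them has $\psi_{y^1}(\omega)\in\Sigma(y^1)$ and matches at every row of $I$.

**Step 5: the keys of the edge.** For $\sigma\in\Sigma(y^1)$ and $i\in I$, let $u(\sigma,i)$ be the vector in $\Gamma_i$ whose $y^1$-sketch is the $i$-th component of $\sigma$. There is at most one by (c). If there is none, use the zero vector.

There are at most $st=(m-1)p$ pairs $(\sigma,i)$. Place their vectors in the rows of arrays $U^1,\dots,U^{m-1}\in\mathcal U$, filling spare rows with zeros. Define target keys by $\zeta^0=z^1$ and, for $1\le c\le m-1$,

$$\zeta^c=\begin{cases}z^2\oplus U^c,&a_c\in E(y^1),\\ z^1\oplus U^c,&\text{otherwise.}\end{cases}$$

By (e), for every $0\le c\le m-1$ there is a key $\hat\zeta^c$ within Hamming distance $d^{2/3}$ of $\zeta^c$ with $(a_c,\hat\zeta^c)\notin X$. Set

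$$e=\{(a_c,\hat\zeta^c):0\le c\le m-1\}.$$

**Step 6: few strings miss the edge.** Suppose $K_\omega\cap e=\varnothing$. Then no $a_c$ rejects $\omega$, and every $\hat\zeta^c$ is typical for every row of $\omega$. Put $\sigma=\psi_{y^1}(\omega)\in\Sigma(y^1)$.

Fix $i\in I$, and let $u=u(\sigma,i)$ and $v=u-\omega_i$. By Step 4 and (c), the vectors $u$ and $\omega_i$ have the same sketches for both $y^1$ and $y^2$. By Eq. 10, $v$ vanishes on $J(y^1)\cup J(y^2)$ and is orthogonal to $\mathbf 1$ and to every row of $y^1$ and $y^2$. Since $\|u\|=\|\omega_i\|$, we also have $\langle u,v\rangle=\|v\|^2/2$.

The vector $u$ occupies some row $\ell$ of some $U^c$. Let $z^j$ be the mask used in $\zeta^c$. Then

$$\zeta^c_\ell-\zeta^0_\ell=Q(y^j_\ell-y^1_\ell)+u-QB\,\kappa,$$

where $\kappa\in\{0,1\}^d$ marks the entries that wrap around modulo $QB$. Entries of $u$ are smaller than $Q$, so wrapping occurs only where $y^j_\ell$ equals $B-1$. Hence $\kappa$ is supported on $J(y^j)$. Taking the inner product with $v$ gives

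$$\langle\zeta^c_\ell,v\rangle-\langle\zeta^0_\ell,v\rangle=\tfrac12\|v\|^2. \tag{16}$$

We bound each term on the left. Since $\langle\mathbf 1,v\rangle=0$, we may center the target row by subtracting $\frac{QB-1}{2}\mathbf 1$. By (d), the inner product of the centered row with $u$ has absolute value at most $\Delta$. Its inner product with $\omega_i$ has absolute value at most $2\Delta$. Indeed, the actual key is typical for $\omega_i$, and changing $d^{2/3}$ entries alters the inner product by at most $Q^2Bd^{2/3}=\Delta$.

Each term on the left of Eq. 16 thus has absolute value at most $3\Delta$. For large $d$,

$$\|v\|^2\le12\Delta\le d^{4/5}.$$

Since $v$ has integer entries, $\omega_i$ differs from $u(\sigma,i)$ in at most $d^{4/5}$ positions.

There are at most $s$ choices of $\sigma$. Given $\sigma$, each row in $I$ has at most $(dQ)^{d^{4/5}}$ possibilities, and at most $t/L$ other rows remain. The number of strings missing $e$ is at most

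$$s\,(dQ)^{t\,d^{4/5}}\,Q^{dt/L}=\exp(O(dL^3)).\qquad\square$$

### A.6 PROOFS OF THEOREM 1 AND COROLLARY 1

Call a nonempty set of at most $m$ vertices *good* if it satisfies Eq. 12. By Eq. 8, a good set is disjoint from $K_\omega$ for at most a fraction

$$\delta=\frac{\exp(C_2dL^3)}{|\Omega|}=n^{-(m-1)/s+o(1)}$$

of all strings $\omega$.

Given large $k$, put $\Lambda=k/(1+3\varepsilon)$, and choose the largest $d$ for which $|\mathcal V|\le\varepsilon\Lambda$. By Eqs. 8 and 11, the ratio of the values of $\ln|\mathcal V|$ at consecutive $d$ tends to one. Hence $n=k^{1-o(1)}$.

Replace each $v\in\mathcal V$ by $\lceil\Lambda w(v)\rceil$ copies. There are $O(k)$ copies in total. Let $H$ contain every set obtained from a good set by choosing one copy of each of its vertices.

**The cover number is large.** Consider a set $R$ of at most $\alpha k=\beta\Lambda$ copies. Let $X$ be the set of vertices all of whose copies lie in $R$. Then $w(X)\le\beta$, so Lemma 2 gives a good set outside $X$. Each of its vertices has a copy outside $R$, and these copies form an edge that $R$ misses. Thus $\operatorname{cov}(H)>\alpha k$.

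**Small subfamilies have small covers.** Let $F\subseteq H$ have at most $\varepsilon\Lambda/\delta$ edges. For uniform $\omega$, the copies of the vertices of $K_\omega$ miss at most $\varepsilon\Lambda$ edges of $F$ in expectation. Fix an $\omega$ that achieves this bound, and add one vertex from each missed edge. By Eq. 11,

$$\operatorname{cov}(F)\le(1+\varepsilon)\Lambda+|\mathcal V|+\varepsilon\Lambda\le k.$$

Consequently,

$$N_m(k,\alpha)>\varepsilon\Lambda/\delta=k^{1+(m-1)/s-o(1)}.$$

Together with Eq. 3 and Proposition 1, this proves Eq. 2. The system built from $H$ in Appendix A.1 has $O(k)$ actionable records and fixed rankings, which completes Theorem 1. □

For Corollary 1, apply the lower bound with $\alpha=s+1-\varepsilon$, using the $\varepsilon$ of the corollary, and apply Eq. 3 with $\alpha=s+1$. To make the hypergraph $m$-uniform, pad each smaller edge with new vertices belonging to that edge alone. This changes the cover number of no subfamily. □

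### A.7 PROOF OF THEOREM 2

Let $h=\lfloor\alpha k\rfloor$. Shuffle a deck with $m$ cards marked *keep* and $h$ cards marked *delete*. Run the task, scanning each ranking until $q$ survivors are found. When the scan first reaches an actionable record, deal a card to decide whether that record survives.

Every kept record is returned, and a card is needed only while the execution has an unfilled return slot. Fewer than $m$ keep cards have been dealt at such a moment, so the deck is never empty when a card is needed. The run is the replay of a deletion set of size at most $h<\mathrm{OPT}$, and it therefore fails.

Fix $R\subseteq A$ with $|R|\le k$. The distribution of the run is unchanged if records of $R$ receive cards from the bottom of the deck and all other records receive cards from the top. If the bottom $k$ cards all say *delete*, no record of $R$ is returned. This has probability

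$$\frac{\binom hk}{\binom{m+h}{k}}=\prod_{j=1}^m\left(1-\frac{k}{h+j}\right)\ge\frac1\chi .$$

Take $ck$ independent runs, where $c\ge2$ is an integer. If at most $k$ actionable records meet all their returned sets, we may take these records from among those returned. They are then specified by at most $k$ of the $ckm$ return slots, and there are at most $(ecm)^k$ such specifications.

For a fixed specification, condition on the at most $k$ runs it mentions. The specified set is now fixed. Each remaining run independently avoids it with probability at least $1/\chi$. The probability that a cover of size at most $k$ exists is thus at most

$$(ecm)^k\exp\big(-(c-1)k/\chi\big).$$

This is less than one for a suitable $c=O(\chi\ln(2m\chi))$. By Appendix A.1, some choice of the $ck$ runs is a $k$-certificate. □
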